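# Edgeworth Expansions and Second-Order Inference for Trimmed Estimators with Smooth Losses in Random Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Least trimmed squares, maximum trimmed likelihood, and related general trimmed estimators minimize the sum of the $h$ smallest of $n$ losses. This objective function is neither smooth nor convex. We derive an Edgeworth expansion for its global minimizer, with an explicit $n^{-1/2}$ term and a remainder of order $n^{-1}$ up to logarithms. We assume i.i.d. data, a nondegenerate population minimum in a compact parameter set, a smooth loss with bounded derivatives up to and somewhat beyond the trimming point, a smooth distribution at that point, and Cramér's condition. Symmetry is not needed. The proof rests on an exact determinant formula for the probability that a local minimum of a limiting objective function is global. We also expand studentized statistics. This gives one-sided confidence bounds with coverage error $O(n^{-1+\varepsilon})$, either by a correctly specified model-based bootstrap or, under smoothness of all orders, without a parametric model.

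## 1 Introduction

Many high breakdown-point estimators drop the worst-fitting observations from a standard criterion. Examples are the least trimmed squares (LTS) and the minimum covariance determinant (MCD) of Rousseeuw (1985), and the maximum trimmed likelihood (MTLE; Hadi and Luceño, 1997). Čížek (2008) formulated this principle as the general trimmed estimator (GTE) and studied its first-order asymptotics. He noted that the asymptotic variance contains a matrix $J_s$ that is hard to estimate, and he recommended the bootstrap. To know how accurate the normal approximation is, and whether a bootstrap or another correction improves on it, one needs an Edgeworth expansion.

Let us review what is available. The asymptotic theory of LTS, MTLE, and MCD that we know of is of first order (Čížek, 2008; Cator and Lopuhaä, 2012; Zuo, 2022). The classical higher-order theory requires smooth estimating equations (Bhattacharya and Ghosh, 1978; Hall, 1992). The closest nonsmooth results are of two kinds. The first concerns trimmed means and sample quantiles (Bjerve, 1977; Hall and Sheather, 1988; Hall and Padmanabhan, 1992), where the ordering of the observations does not depend on a parameter. The second concerns quantile regression (De Angelis et al., 1993; Portnoy, 2012), where convexity lets the first-order conditions characterize the estimate. Otherwise, refinements have been obtained by smoothing the objective function, and thus changing the estimator (Horowitz, 1998).

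GTE presents two obstacles. First, about $\sqrt n$ observations enter or leave the objective function between the true and the estimated parameter. As for quantiles (Kiefer, 1967), linearization of the standardized estimator therefore leaves a remainder of order $n^{-1/4}$, which is larger than the term we seek. Second, the objective function has competing local minima at mutual distances of order $1/n$. This is the order of the bias, so the choice among them cannot be ignored.

We show that GTE nevertheless has an expansion as accurate, up to logarithms, as that of a smooth estimator. The result holds for random samples and smooth losses under the regularity conditions of Section 2.2, with observations ranked by the loss itself. It extends to studentized statistics and leads to second-order accurate confidence bounds.

Instead of linearizing, we compute the intensity of stationary points, an idea of Skovgaard (1990) developed by Almudevar et al. (2000). As in Bjerve (1977), we condition on an order statistic. In smooth problems, a stationary point near the true value is almost certainly the estimate. Here it is the estimate with a probability that stays away from one. The main new step is to find this probability exactly in a limiting model: it is a ratio of two determinants. The formula resembles the ballot theorems of Takács (1967). Its proof uses the invariance of Palm distributions (Mecke, 1975) and linear tilting of the objective function, as in Groeneboom (1989).

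Section 2 introduces the estimator, the assumptions, and the determinant formula. Section 3 states the expansions, and Section 4 gives examples. The proofs are in the Appendix.

## 2 General trimmed estimator

### 2.1 Definition

Consider observations $z_1,\dots,z_n$, $n\ge3$, and a loss $s(z;\beta)$, $\beta\in B\subset\mathbb R^p$. Let $s_i(\beta)=s(z_i;\beta)$, with order statistics $s_{[j]}(\beta)$. The estimator $\hat\beta$ is any measurable global minimizer over $B$ of
$$S_n(\beta)=\sum_{j=1}^h s_{[j]}(\beta).$$
We write $s'$ and $s''$ for derivatives in $\beta$, and $G_\beta$ and $g_\beta$ for the distribution function and density of $s(z;\beta)$. Put $\lambda=h/n$ and
$$S(\beta)=\int_0^\lambda G_\beta^{-1}(u)\,du .$$
Let $\beta^0$ minimize $S$, and let $c^0=G_{\beta^0}^{-1}(\lambda)$ and $T_n=\sqrt n(\hat\beta-\beta^0)$. Finally, $I(\cdot)$ is the indicator function and $\phi_\Sigma$ is the $N(0,\Sigma)$ density.

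### 2.2 Assumptions

All bounds are expressed through one number $K\ge3$, which may depend on $n$. Increasing $K$ weakens every assumption. Let $N=\{(\beta,c):\|\beta-\beta^0\|<1/K,\ |c-c^0|<1/K\}$.

**Assumptions D**

**D1** The $z_i$ are i.i.d., and $1/K\le\lambda\le1-1/K$.

**D2** For every monomial $\psi$ of degree at most three in the entries of $s'$ and $s''$, including $\psi=1$, the truncated moment
$$M_\psi(\beta,c)=E\{\psi(z;\beta)I(s(z;\beta)\le c)\}$$
has continuous derivatives up to order three bounded by $K$ on $N$. Moreover, $g_\beta(c)\ge1/K$ on $N$.

**D3** There are versions $\nu_{\beta,c}$ of the conditional law of $s'(z;\beta)$ given $s(z;\beta)=c$ with the following property. For $(\beta,c),(\beta,\tilde c)\in N$, one can couple $a\sim\nu_{\beta,c}$ and $\tilde a\sim\nu_{\beta,\tilde c}$ so that $P(\|a-\tilde a\|>K|c-\tilde c|)\le K|c-\tilde c|$.

**D4** For $(\beta,c)\in N$ and $t\in\mathbb R^p$,
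$$|E(e^{it^\top s'}\mid s\le c)|\le1-\min(1,\|t\|^2)/K .$$

**Assumption F** The loss is three times continuously differentiable in $\beta$. There is $\bar c\in[-K,K]$ such that $G_\beta(\bar c)\ge\lambda+1/K$ for all $\beta\in B$. The loss and its first three derivatives have norm at most $K$ wherever $s(z;\beta)\le\bar c+1$.

**Assumption I** The set $B$ is compact and convex, has diameter at most $K$, and contains the ball of radius $1/K$ around $\beta^0$. For all $\beta\in B$, $S(\beta)-S(\beta^0)\ge\|\beta-\beta^0\|^2/K$.

Assumptions D2 and D3 express smoothness at the trimming point, and D4 is Cramér's condition. Assumption F places no restriction on observations with large losses. In linear regression, it holds for bounded regressors and errors with arbitrary tails.

### 2.3 Local and global minima

Suppose that $\beta$ is a stationary point of $S_n$. Moving to $\beta+v/n$ increases the sum of the retained losses quadratically, but it may become profitable to exchange retained and trimmed observations. The following model describes this competition.

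Let $(b_j)_{j\in\mathbb Z}$ be increasing, with $b_0=0$ and independent exponential spacings of rate $\gamma$. Let the marks $a_j\in\mathbb R^p$ be i.i.d. and independent of the spacings, with a compactly supported law $\nu$ and variance $\Sigma_\nu$. The indices $j\le0$ stand for the retained observations. An *exchange* $\tau$ is a pair of finite sets $\tau^-\subset\{j\le0\}$ and $\tau^+\subset\{j\ge1\}$ of equal size. Put $b(\tau)=\sum_{\tau^+}b_j-\sum_{\tau^-}b_j$, and define $a(\tau)$ in the same way. For a positive definite matrix $R$, the local objective function is
$$Y(v)=\tfrac12v^\top Rv+\min_\tau\{b(\tau)+a(\tau)^\top v\}.$$
The origin is a local minimum of $Y$. It is a global minimum exactly on the event
$$\mathcal E(R)=\{b(\tau)\ge\tfrac12a(\tau)^\top R^{-1}a(\tau)\text{ for all }\tau\}.$$

**Theorem 2.1** *If $R-\gamma\Sigma_\nu$ is positive definite, then*
$$P\{\mathcal E(R)\}=\frac{\det(R-\gamma\Sigma_\nu)}{\det R}.$$

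*Proof:* See Appendix A. ∎

For LTS in linear regression with normal errors and $\lambda=1/2$, the corresponding ratio is about $7^{-p}$.

## 3 Asymptotic properties

### 3.1 Edgeworth expansion

For $(\beta,u)$ near $(\beta^0,\lambda)$ and $c=G_\beta^{-1}(u)$, define
$$\mu(\beta,u)=\lambda E(s'\mid s\le c),\qquad V_s(\beta,u)=\lambda\operatorname{Var}(s'\mid s\le c),$$
$$Q_s(\beta,u)=\lambda E(s''\mid s\le c),\qquad J_s(\beta,u)=-\frac{1-\lambda}{1-u}\,g_\beta(c)\operatorname{Var}(s'\mid s=c),$$
and $D=Q_s+J_s$. Below, quantities without arguments are evaluated at $(\beta^0,\lambda)$. Let $g=g_{\beta^0}(c^0)$ and $\bar a=E(s'\mid s=c^0)$. The influence function and its variance are
$$\mathrm{IF}(z)=-D^{-1}\{(s'-\bar a)I(s\le c^0)+\lambda\bar a\},\qquad V=D^{-1}\{V_s+\lambda(1-\lambda)\bar a\bar a^\top\}D^{-1}.$$
Under symmetric trimming, $\bar a=0$ and $V$ is the variance in Čížek (2008).

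For $(t,w)\in\mathbb R^p\times\mathbb R$, let dots denote derivatives at $(\beta^0,\lambda)$ in the direction $(t,w)$. Put $\xi_0=-(Dt+\bar aw)$, $\eta=V_s^{-1}\xi_0$, and
$$\Gamma(\eta)=E\{s''\,\eta^\top s'\,I(s\le c^0)\}-\frac g2E\{(s'-\bar a)(s'-\bar a)^\top\,\eta^\top(s'-\bar a)\mid s=c^0\}.$$
Define the odd polynomial
$$\begin{aligned}\pi(t,w)={}&\frac w{1-\lambda}+\frac{w^3}3\Big\{\frac1{\lambda^2}-\frac1{(1-\lambda)^2}\Big\}\\&+\frac16E\big[\{(\eta^\top s')^3-3(\eta^\top s')\,s'^\top V_s^{-1}s'\}I(s\le c^0)\big]\\&+\frac12\{\eta^\top\ddot\mu+\eta^\top\dot V_s\eta-\operatorname{tr}(V_s^{-1}\dot V_s)\}+\operatorname{tr}[D^{-1}\{\dot D+\Gamma(\eta)\}].\end{aligned}$$
Let $(T^\circ,w^\circ)$ have the normal density $\det D\cdot\phi_{V_s}(\xi_0)\phi_{\lambda(1-\lambda)}(w)$, so that $T^\circ\sim N(0,V)$. Then
$$\Pi(t)=E\{\pi(T^\circ,w^\circ)\mid T^\circ=t\}$$
is an odd polynomial of degree at most three.

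**Theorem 3.1** *Let Assumptions D, F, and I hold. There is a constant $C$, depending only on $p$, such that for every convex Borel set $A$,*
$$\Big|P(T_n\in A)-\int_A\phi_V(t)\{1+n^{-1/2}\Pi(t)\}\,dt\Big|\le\frac{(K\log n)^C}n .$$

*Proof:* See Appendix B. ∎

In particular, for fixed $K$ the normal approximation has error $O(n^{-1/2})$.

### 3.2 Studentization and confidence bounds

Fix a unit vector $e$, let $\sigma^2=e^\top Ve$, and consider $t_n=e^\top T_n/\hat\sigma$ for a positive statistic $\hat\sigma$.

**Assumption S** There are a centered function $f$ with $|f|\le K$ and a vector $\vartheta$ with $\|\vartheta\|\le K$ such that, with probability at least $1-K/n$,
$$\Big|\frac{\hat\sigma}\sigma-1-\frac1n\sum_{i=1}^nf(z_i)-\vartheta^\top(\hat\beta-\beta^0)\Big|\le\frac Kn .$$

With $X^\circ=e^\top T^\circ/\sigma$, put
$$k_1=E\{X^\circ\Pi(T^\circ)\},\quad k_2=\frac{E(f\,e^\top\mathrm{IF})+\vartheta^\top Ve}\sigma,\quad k_3=E\{(X^{\circ3}-3X^\circ)\Pi(T^\circ)\},$$
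and $k(x)=k_1-k_2x^2+k_3(x^2-1)/6$.

**Theorem 3.2** *Under Assumptions D, F, I, and S, with $C$ depending only on $p$,*
$$\sup_x\big|P(t_n\le x)-\Phi(x)+n^{-1/2}k(x)\phi_1(x)\big|\le\frac{(K\log n)^C}n .$$

*Proof:* See Appendix B. ∎

**Corollary 3.3** *Let Assumptions D, F, I, and S hold, and let $P^*$ be a distribution estimated from the data. Suppose that, with probability at least $1-K/n$, $P^*$ satisfies the same assumptions and $|k_j^*-k_j|\le Kn^{-1/2}$ for $j=1,2,3$. Let $t^*_\alpha$ be the $\alpha$-quantile of $t_n$ under sampling from $P^*$. Then $|P(t_n\le t_\alpha^*)-\alpha|\le(K\log n)^C/n$.*

*Proof:* On that event, Theorem 3.2 shows that the two distribution functions of $t_n$ differ by at most $(K\log n)^C/n$. Their jumps obey a bound of the same form. Hence $t_\alpha^*$ lies between two nonrandom quantiles of $t_n$ whose levels are within such a bound of $\alpha$. ∎

Section 4.2 verifies these conditions for a model-based bootstrap. Under more smoothness, almost the same accuracy is possible without a model, although $J_s$ must then be estimated nonparametrically.

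**Theorem 3.4** *Let Assumptions D, F, and I hold with $K$ independent of $n$. Suppose also that the derivatives in D2 and F exist at every order and are bounded, at each order, uniformly in $n$. For every $\varepsilon>0$, there are kernel estimates $\hat\sigma$ and $\hat k$, computed from the sample alone, such that for each $\alpha\in(0,1)$ and $x_\alpha=\Phi^{-1}(\alpha)$,*
$$P\{t_n\le x_\alpha+n^{-1/2}\hat k(x_\alpha)\}=\alpha+O(n^{-1+\varepsilon}).$$

*Proof:* See Appendix B, where the estimates are constructed. ∎

Only the standard error and the critical value involve smoothing. The estimator $\hat\beta$ is unchanged.

## 4 Examples of trimmed estimators

Throughout this section, $B$ is a fixed compact convex set, $\beta^0$ stays away from its boundary, and $h/n$ stays in a compact subinterval of $(0,1)$.

### 4.1 Least trimmed squares

Let $z=(x,y)$ and $s=\{y-m(x,\beta)\}^2$. Assume the following.

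- The function $m$ and each of its $\beta$-derivatives are bounded on the support of $x$, uniformly over $B$.
- $E\{m(x,\beta)-m(x,\tilde\beta)\}^2\ge c_1\|\beta-\tilde\beta\|^2$ on $B$ for some $c_1>0$.
- Uniformly in $x$, the conditional density $p(y|x)$ and each of its $y$-derivatives are bounded, and $p(y|x)$ is bounded away from zero on bounded intervals.

Then Assumption F holds. Each $M_\psi$ is the mean over $x$ of an integral over $r\in[-\sqrt c,\sqrt c]$ of a smooth function times $p(m(x,\beta)+r|x)$. This gives D2 at every order.

Given $s=c$, the pair consisting of $x$ and the sign of the residual has weights proportional to $p(m(x,\beta)\pm\sqrt c\,|x)$, and $s'=\mp2\sqrt c\,m'(x,\beta)$. Both are Lipschitz in $c$, which gives D3.

Given $x$ and $s\le c$, the law of the residual has a uniform component of fixed weight. The conditional characteristic function of $s'$ is therefore bounded by $1-c_2\min\{1,(t^\top m')^2\}$. Averaging over $x$ gives D4. Thus Theorems 3.1 and 3.4 apply whenever Assumption I holds, including under asymmetry and heteroscedasticity.

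Assumption I holds, for example, if $y=m(x,\beta^0)+\epsilon$, where $\epsilon$ is independent of $x$ and has a symmetric density $p_0$ that strictly decreases on $(0,\infty)$. Let $\varrho(d)=E\min\{(\epsilon+d)^2,c^0\}$. Then
$$\varrho'(d)=2\int_0^{\sqrt{c^0}}r\{p_0(r-d)-p_0(r+d)\}\,dr>0\quad\text{for }d>0,$$
and $\varrho''(0)>0$. So $\varrho(d)-\varrho(0)\ge c_3d^2$ on bounded sets. Formula (A.3) below gives $S(\beta)-S(\beta^0)\ge c_1c_3\|\beta-\beta^0\|^2$.

If this model is also linear, then $\Pi=0$. Indeed, $\Pi$ does not depend on $B$, so take $B$ symmetric about $\beta^0$. Reflecting the errors shows that $T_n$ and $-T_n$ have the same expansion as $n\to\infty$ with $h/n$ fixed. Hence $\Pi$ is both even and odd. The plain normal approximation to LTS then has error $O(n^{-1}\log^Cn)$.

### 4.2 Maximum trimmed likelihood

In the symmetric nonlinear model above, suppose that $p_0$ is known up to scale. Use the Gaussian loss $s=e^{-2\varsigma}\{y-m(x,\beta)\}^2/2+\varsigma$ with parameter $(\beta,\varsigma)$. This yields LTS together with its scale estimate. The verification above carries over. For D4, the phase is now quadratic in the residual, and van der Corput's lemma applies to the uniform component.

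The regression block of $V$ is a known multiple of $e^{2\varsigma^0}(Em'm'^\top)^{-1}$. For a regression coefficient, obtain $\hat\sigma$ by inserting the estimates and a sample mean. Taylor's formula, Hoeffding's inequality, and Theorem 3.1 give Assumption S with $K$ a power of $\log n$.

Let $P^*$ draw $x$ from its empirical distribution and $y$ from the model whose population minimizer is $(\hat\beta,\hat\varsigma)$. By Hoeffding's inequality on a net, the conditions of Section 4.1 hold under $P^*$ with $c_1/2$, except with probability $O(n^{-1}\log^Cn)$. The $k_j$ are smooth functions of finitely many means of bounded functions of $x$, and these functions are Lipschitz in the parameter. So Corollary 3.3 applies: the bootstrap-$t$ bound has coverage error $O(n^{-1}\log^Cn)$.

## 5 Conclusion

For random samples and smooth losses, under the conditions of Section 2.2, the global minimizer of a trimmed objective function has an Edgeworth expansion with a nearly $n^{-1}$ remainder. It supports second-order inference without any smoothing of the estimator.

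The results do not cover dependent data, nonsmooth losses such as absolute deviations, or an auxiliary trimming function different from the loss. They also do not cover resampling from the empirical distribution of $z$, which violates D2.

## Appendix

Let $\ell=K\log n$. We write $x=\tilde O(y)$ if $\|x\|\le\ell^Cy$. The exponents are chosen successively and depend only on $p$. We may assume that $n$ exceeds any fixed power of $\ell$, since otherwise the bounds in Theorems 3.1 and 3.2 are trivial.

A quantity is *negligible* if it is at most $n^{-M}$, where $M=M(p)$ is fixed as large as needed. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

By D2 and the implicit function theorem, the first three derivatives of $\mu$ and the first two of $V_s,Q_s,J_s$ are $\tilde O(1)$ within distance $\ell^{-C}$ of $(\beta^0,\lambda)$.

We often use the identity
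$$\min(x+y,0)=\min(x,0)+yI(x\le0)-\kappa(x,y),\tag{A.1}$$
where $\kappa(x,y)=(x+y)_+$ for $x\le0$ and $\kappa(x,y)=(x+y)_-$ for $x>0$. The function $\kappa$ is convex and 1-Lipschitz in $y$. It satisfies $0\le\kappa\le|y|I(|x|\le|y|)$ and $\int\kappa(x,y)\,dx=y^2/2$.

## A Lemmas on exchanges and the objective function

*Proof of Theorem 2.1:* Let $K$ bound the marks.

*1. Invariance.* Fix $v$ and move each $b_j$ to $b_j+a_j^\top v$. Enumerate the moved points increasingly, so that the new set of points with nonpositive indices arises from the old one by an exchange. This exchange attains the minimum in $Y(v)$. We claim that the new sequence of spacings and marks has the original law.

The original sequence is a stationary marked Poisson process seen from a typical point. The displacement preserves the law of that stationary process. Sending the old $j$th point to the new $j$th point is a translation-covariant bijection, and it moves points by at most $K\|v\|$.

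Take a bounded functional of the moved configuration as seen from one of its points. Its sum over the new points in $[0,T]$ and its sum over the images of the old points in $[0,T]$ differ by $O(1)$ in expectation. Dividing by $\gamma T$ and letting $T\to\infty$ proves the claim.

The function $Y$ is quadratic with Hessian $R$ on each of locally finitely many polyhedral cells. Let $\mathcal Z$ be the set of interior points $v$ of cells at which the tangent plane lies below $Y$ everywhere. For fixed $v$, almost surely, $v\in\mathcal Z$ exactly when the moved sequence satisfies $\mathcal E(R)$. Thus $P(v\in\mathcal Z)=P\{\mathcal E(R)\}$.

*2. Behavior at infinity.* We have
$$\min_\tau\{b(\tau)+a(\tau)^\top v\}=-\min_c\sum_j\kappa(b_j,a_j^\top v-c).\tag{A.2}$$
Indeed, subtracting $c$ from all moved points leaves the cost of every exchange unchanged, which gives "$\ge$". Equality holds when $c$ is the new point with index zero, and this $c$ satisfies $|c|\le K\|v\|$.

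By the strong law, as $r\to\infty$,
$$r^{-2}\sum_j\kappa\{b_j,r(a_j^\top v-c)\}\to\frac\gamma2\int(a^\top v-c)^2\,d\nu .$$
By convexity, the convergence is almost surely locally uniform in $(v,c)$. Hence $Y(v)=\frac12v^\top(R-\gamma\Sigma_\nu)v+o(\|v\|^2)$ almost surely.

*3. Counting volume.* For every $y$, the function $Y(v)-y^\top v$ has a global minimizer $v(y)$, and
$$v(y)=(R-\gamma\Sigma_\nu)^{-1}y+o(\|y\|).$$
The minimizer is unique for almost every $y$, because the convex conjugate of $Y$ is differentiable almost everywhere. It satisfies $y=Rv(y)+a(\tau)$ for some $\tau$. There are countably many exchanges, so $v(y)$ avoids the cell boundaries for almost every $y$.

The map $\nabla Y$ has Jacobian $\det R$ on every cell. For the ball $B_r$ of radius $r$, the area formula therefore gives
$$\det R\cdot\operatorname{vol}(\mathcal Z\cap B_r)=\operatorname{vol}\{y:v(y)\in B_r\}=\{\det(R-\gamma\Sigma_\nu)+o(1)\}\operatorname{vol}(B_r).$$
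Divide by $\operatorname{vol}(B_r)$ and take expectations. Bounded convergence and part 1 finish the proof. ∎

We need a finite version of this result. Let $\mathcal E_L(R,\delta)$ be the event that
$$b(\tau)\ge\tfrac12a(\tau)^\top R^{-1}a(\tau)+\delta$$
for all nonempty exchanges among the indices $-L<j\le L$. With $\bar a_\nu$ the mean of $\nu$, put
$$A_L=\sum_{-L<j\le0}(a_j-\bar a_\nu),\qquad\Theta_\nu(y)=\int(a-\bar a_\nu)(a-\bar a_\nu)^\top\,y^\top(a-\bar a_\nu)\,d\nu .$$

**Lemma A.1** *Let $R_\nu=R-\gamma\Sigma_\nu$ be positive definite, and let the marks, $\gamma$, $1/\gamma$, $R$, and $R_\nu^{-1}$ be $\tilde O(1)$. If $L$ is a sufficiently large power of $\ell$, rounded to an integer, then:*

*(i) $P\{\mathcal E_L(R,\delta)\mid\text{marks}\}\ge e^{-\gamma\delta}P\{\mathcal E_L(R,0)\mid\text{marks}\}$ for $\delta\ge0$;*

*(ii) $\det R\cdot P\{\mathcal E_L(R,0)\}-\det R_\nu$ is negligible;*

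*(iii) for $y=\tilde O(1)$,*
$$\det R\cdot E[y^\top A_L\,I\{\mathcal E_L(R,0)\}]=-\frac\gamma2\det R_\nu\cdot\operatorname{tr}\{R_\nu^{-1}\Theta_\nu(y)\}+\tilde O(1/n).$$

*Proof:* (i) Every nonempty exchange includes the spacing $b_1-b_0$ at least once in $b(\tau)$. Use the lack of memory of this spacing.

(ii) By (A.2), $Y(v)\ge\frac12v^\top Rv-\sum_j\kappa\{b_j,(a_j-\bar a_\nu)^\top v\}$. Consider a shell $r\le\|v\|\le2r$. The summands are $\tilde O(r)$. Those with $j\ne0$ form a Poisson sum with mean $\gamma v^\top\Sigma_\nu v/2$ and variance $\tilde O(r^3)$. The sum is $\tilde O(r)$-Lipschitz in $v$ unless the number of points within reach exceeds twice its mean.

Bernstein's inequality on a net of $\tilde O(1)$ points shows that $Y>0$ on the shell, except with probability $\tilde O(1)\exp(-r/\ell^C)$. Summing over dyadic shells, $Y>0$ outside a ball of radius $\tilde O(1)$ w.o.p. Inside that ball, optimal exchanges use only points with $b_j=\tilde O(1)$, whose indices lie in $(-L,L]$ w.o.p. So $\mathcal E_L(R,0)\setminus\mathcal E(R)$ has negligible probability, and Theorem 2.1 applies.

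(iii) Reverse the sequence by $j\mapsto1-j$ and $b\mapsto b_1-b$. This preserves its law and each $b(\tau)$, and it changes the sign of each $a(\tau)$. It therefore preserves $\mathcal E_L(R,0)$ while interchanging retained and trimmed marks. In the expectation, $A_L$ can thus be replaced by half the centered sum of all $2L$ marks.

Now replace $\nu$ by $\{1+n^{-1}y^\top(a-\bar a_\nu)\}\,d\nu$. The probability of $\mathcal E_L(R,0)$ changes by
$$2n^{-1}E[y^\top A_L\,I\{\mathcal E_L(R,0)\}]+\tilde O(n^{-2}),$$
and $\Sigma_\nu$ changes by $n^{-1}\Theta_\nu(y)+\tilde O(n^{-2})$. Apply (ii) to both laws and compare. ∎

We return to the sample. Put $\mathcal M_n(\beta,c)=\sum_i\min\{s_i(\beta)-c,0\}+hc$ and $\mathcal M=E\mathcal M_n/n$. Then
$$S_n(\beta)=\max_c\mathcal M_n(\beta,c),\qquad S(\beta)=\max_c\mathcal M(\beta,c),\tag{A.3}$$
with maxima at $s_{[h]}(\beta)$ and $G_\beta^{-1}(\lambda)$. By Assumption F, $\min(s,\bar c+1)$ is $K$-Lipschitz in $\beta$.

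**Lemma A.2** *Under Assumptions D, F, and I, the Hessian of $\mathcal M$ at $(\beta^0,c^0)$ is the quadratic form*
$$(d,d_0)\mapsto d^\top Q_sd-g\int(a^\top d-d_0)^2\,d\nu_{\beta^0,c^0}.$$
*Moreover, $\mu=0$, $\dot\mu=Dt+\bar aw$, and $Q_s\ge D\ge(2/K)\mathrm{Id}$.*

*Proof:* On $N$, $\nabla\mathcal M=(E\{s'I(s\le c)\},\lambda-G_\beta(c))$, which is smooth by D2. Apply (A.1) with $x=s(z;\beta^0)-c^0$ and $y=s(z;\beta^0+d)-s(z;\beta^0)-d_0$. Continuity of $g_{\beta^0}(c)$ and $\nu_{\beta^0,c}$ in $c$, together with $\int\kappa\,dx=y^2/2$, gives the Hessian.

Maximizing over $d_0$ gives $\nabla^2S(\beta^0)=D$. Since $\mu(\beta,\lambda)=\nabla S(\beta)$, Assumption I yields $\mu=0$ and the lower bound on $D$. Direct differentiation gives $\partial_u\mu=\bar a$. ∎

**Lemma A.3** *Let Assumptions D, F, and I hold, and fix $\beta=\beta^0+\tilde O(n^{-1/2})$. Let $\Psi(\beta)$ be the sum of $s_i'(\beta)$ over the $h$ smallest losses. There is $r=\tilde O(1)$ such that the following holds w.o.p.: if $\|\Psi(\beta)\|\le1$, then $S_n(\beta+d)>S_n(\beta)$ whenever $\beta+d\in B$ and $\|d\|\ge r/n$.*

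*Proof:* Hoeffding's inequality on a net gives $\mathcal M_n-n\mathcal M=\tilde O(\sqrt n)$ uniformly on $B\times[-K,\bar c]$ w.o.p. Also $s_{[h]}(\beta)\le\bar c$ w.o.p. By (A.3) and Assumption I, this settles $\|d\|\ge\ell^{-C}$ for any fixed $C$.

For smaller $d$, note that w.o.p. $s_{[h]}(\beta)=c^0+\tilde O(n^{-1/2})$, and each interval of length $1/n$ near $c^0$ contains $\tilde O(1)$ losses. Round $s_{[h]}(\beta)$ to $c\in n^{-1}\mathbb Z$ and put $\theta=(\beta,c)$. Then $\mathcal M_n(\theta)=S_n(\beta)+\tilde O(1/n)$. If $\|\Psi(\beta)\|\le1$, then also $\nabla\mathcal M_n(\theta)=\tilde O(1)$.

Let $\Delta=(d,\bar a^\top d)$ and $\delta=\|d\|$. For fixed $c$ and $d$, the remainder
$$\mathcal M_n(\theta+\Delta)-\mathcal M_n(\theta)-\Delta^\top\nabla\mathcal M_n(\theta)$$
is a sum of $n$ i.i.d. terms. By (A.1), each is $\tilde O(\delta)$ and has variance $\tilde O(\delta^3)$. By Lemma A.2, each has mean
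$$\tfrac12d^\top Dd+\tilde O\{\delta^2(\delta+n^{-1/2})\}\ge\delta^2/(2K)$$
when $\delta\le\ell^{-C}$ and $C$ is large.

By Bernstein's inequality, the sum exceeds $n\delta^2/(4K)$ except with probability $\exp(-n\delta/\ell^{C'})$. Take a union bound over $c$ and over an $n^{-3}$-net of values $d$ with $\delta\ge r/n$. The sum is $\tilde O(n)$-Lipschitz in $d$. Thus, w.o.p. and for all these $d$,
$$S_n(\beta+d)-S_n(\beta)\ge\frac{n\delta^2}{5K}-\tilde O(\delta+1/n).$$
This is positive if $r$ is a large enough power of $\ell$. ∎

The last lemma is a local limit theorem. It allows an auxiliary sum that may be degenerate or lattice-valued.

**Lemma A.4** *Let $(X_i,W_i)$ be at most $n$ independent centered pairs, bounded by $\tilde O(1)$, with $W_i$ of dimension at most $p^2$ and uncorrelated with $X_i$. Let $X_1,\dots,X_{h_0}$ be identically distributed and satisfy the bound in D4, where $n/h_0=\tilde O(1)$. Let the other $X_i$ vanish. With independent standard normal vectors $\zeta_1,\zeta_2$, put*
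$$X=n^{-1/2}\Big(\sum X_i+n^{-2}\zeta_1\Big),\qquad W=\sum W_i+\rho\zeta_2 .$$
*Let $\Omega=\operatorname{Var}W$ and $\Sigma=(h_0/n)\operatorname{Var}X_1$. Let $q(\xi,\omega)$ be the density of $(X,\Omega^{-1/2}W)$, and $q(\xi)$ that of $X$. If $\rho$ is a sufficiently large power of $\ell$, then uniformly in $(\xi,\omega)$:*

*(i) $q(\xi,\omega)$ and its first two $\xi$-derivatives are $\tilde O(1)$;*

*(ii) $q(\xi,\omega)=\phi_\Sigma(\xi)\phi_{\mathrm{Id}}(\omega)+\tilde O(\|\Omega^{-1/2}\|)$;*

*(iii) $\nabla q(\xi)=\nabla\phi_\Sigma(\xi)+\tilde O(n^{-1/2})$ and*
$$q(\xi)=\phi_\Sigma(\xi)-\frac{h_0}{6n^{3/2}}E(X_1^\top\nabla)^3\phi_\Sigma(\xi)+\tilde O(1/n);$$

*(iv) $\int\Omega^{1/2}\omega\,q(\xi,\omega)\,d\omega=\tilde O(1)$.*

*Proof:* We use Fourier inversion. At frequency $(t,v)$, put $t_1=n^{-1/2}t$, $v_1=\Omega^{-1/2}v$, and $Y_i=t_1^\top X_i+v_1^\top W_i$. The characteristic function is
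$$\exp\{-(n^{-4}\|t_1\|^2+\rho^2\|v_1\|^2)/2\}\prod_iEe^{\mathrm iY_i}.$$
Choose $\epsilon_0$, then $\epsilon_1$, and then $1/\rho$ as sufficiently small negative powers of $\ell$.

The region $\|v_1\|>\epsilon_1$ contributes negligibly because of the normal factor. If $\|v_1\|\le\epsilon_1$ and $\|t_1\|>\epsilon_0$, then $h_0$ of the factors are bounded by $1-\epsilon_0^2/(2K)$. The normal factor has an integral polynomial in $n$, even with polynomial weights, so this region is negligible too.

In the remaining region, $|Y_i|\le1$, and so $|Ee^{\mathrm iY_i}|\le\exp(-\operatorname{Var}Y_i/3)$. Since $X_i$ and $W_i$ are uncorrelated, the characteristic function is bounded there by $\exp\{-(t^\top\Sigma t+\|v\|^2)/3\}$. Also $\Sigma^{-1}=\tilde O(1)$ by D4. This proves (i) and restricts attention to $(t,v)=\tilde O(1)$.

There, $\sum E|Y_i|^3\le\max_i\|Y_i\|_\infty\sum\operatorname{Var}Y_i=\tilde O(\|\Omega^{-1/2}\|)$, because $\Omega=\tilde O(n)$. Expanding the logarithm to second order gives (ii). Expanding it to third order at $v=0$ gives (iii). For (iv), invert $E(We^{\mathrm it^\top X})$ and use $E(W_ie^{\mathrm it_1^\top X_i})=\tilde O(\|t\|^2/n)$. ∎

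By Bernstein's inequality, $\Omega^{-1/2}W=\tilde O(1)$ w.o.p. The density of $n^{-2}\zeta_1$ and its derivatives are bounded by powers of $n$. Hence the integrals over $\omega$ used below may be restricted to a ball of radius $\tilde O(1)$, or extended from it, with negligible error.

## B Proofs of the expansions

*Proof of Theorem 3.1:* Restrict $t$ and $w$ to a range of size $\tilde O(1)$, large enough that the approximating densities have negligible mass outside it. Write $\beta=\beta^0+n^{-1/2}t$.

*Step 1: a random density concentrated at the estimate.* Let $\mathcal I(\beta)$ index the $h$ smallest losses. Let $\Psi(\beta)$ and $H(\beta)$ be the sums of $s_i'(\beta)$ and $s_i''(\beta)$ over $\mathcal I(\beta)$. With $r$ from Lemma A.3, call $\beta$ *good* if $\|\Psi(\beta)\|\le1/n$ and the following hold.

(a) If $\|\tilde\beta-\beta\|\ge r/n$, then $S_n(\tilde\beta)>S_n(\beta)$.

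(b) If $\|\tilde\beta-\beta\|\le r/n$, then $\sum_{\mathcal I(\beta)}s_i''(\tilde\beta)\ge(n/K)\mathrm{Id}$, and $\sum_{\mathcal I}s_i(\tilde\beta)>S_n(\beta)$ for every set $\mathcal I\ne\mathcal I(\beta)$ of size $h$.

If $\beta$ is good, then $\hat\beta$ lies in this ball and $\mathcal I(\hat\beta)=\mathcal I(\beta)$. Strong convexity gives $\|\hat\beta-\beta\|\le2K/n^2$. All good points therefore share one index set and lie in each other's balls. So $\Psi$ is injective on the set of good points.

Let $\phi^*$ be the $N(0,n^{-4}\mathrm{Id})$ density, and put
$$j(t)=n^{-p/2}\phi^*\{\Psi(\beta)\}\det H(\beta)\,I(\beta\text{ is good}).$$
A change of variables shows that, for every sample,
$$j\ge0,\qquad\int j(t)\,dt\le1,\qquad j(t)=0\text{ unless }\|t-T_n\|\le1/n.\tag{B.1}$$
We now bound $Ej(t)$ from below for fixed $t$. Since $\phi^*$ is bounded by a power of $n$, events of negligible probability can be ignored. The event $\|\Psi\|>1/n$ can also be ignored, since $\phi^*(\Psi)$ is negligible on it.

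*Step 2: conditioning.* Represent $s_i(\beta)=G_\beta^{-1}(U_i)$ with i.i.d. uniform $U_i$. Let the integer $L$ be a large power of $\ell$, rounded, and put
$$h_0=h-L,\qquad u_0=U_{(h_0+1)},\qquad u=u_0+L/n=\lambda+n^{-1/2}w .$$
The density of $u_0$ is proportional to $u_0^{h_0}(1-u_0)^{n-h_0-1}$. By Stirling's formula, the density of $w$ is
$$\phi_{\lambda(1-\lambda)}(w)\Big[1+n^{-1/2}\Big\{\frac w{1-\lambda}+\frac{w^3}3\Big(\frac1{\lambda^2}-\frac1{(1-\lambda)^2}\Big)\Big\}\Big]+\tilde O(1/n).\tag{B.2}$$

Condition on $w$. Call the $h_0$ observations with the smallest losses *inner*, and those with ranks $h+j$, $-L<j\le L$, *marginal*. In random order, the inner observations are i.i.d. with the law of $z$ given $U\le u_0$. They are independent of all the other observations.

Let $c=G_\beta^{-1}(u)$, $\nu=\nu_{\beta,c}$, and $\gamma=g_\beta(c)(1-\lambda)/(1-u)$. Thus $J_s(\beta,u)=-\gamma\Sigma_\nu$. Rényi's representation gives
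$$1-U_{(i+1)}=(1-U_{(i)})\exp\{-E_i/(n-i)\}$$
with i.i.d. standard exponential $E_i$. Hence, w.o.p., the marginal spacings satisfy $n(s_{[i+1]}-s_{[i]})=E_i/\gamma+\tilde O(1/n)$.

Given the $U_i$, use D3 to couple the marginal gradients with independent draws from $\nu$. We obtain a sequence $(b_j,a_j)$ as in Section 2.3, independent of the inner observations. On an event $\mathcal C$ of probability $1-\tilde O(1/n)$, also independent of them, the marginal observation of rank $h+j$ satisfies
$$n(s_{[h+j]}-s_{[h]})=b_j+\tilde O(1/n),\qquad s'=a_j+\tilde O(1/n).\tag{B.3}$$

Let $X_i$ be the centered inner gradients, and put $\xi=-\sqrt n\,\mu(\beta,u)$. Both $\partial_u\mu(\beta,u)$ and $\bar a_\nu$ equal $\bar a+\tilde O(n^{-1/2})$, and $\mu(\beta,u)=\tilde O(n^{-1/2})$. Therefore
$$h_0\mu(\beta,u_0)/\lambda+L\bar a_\nu=n\mu(\beta,u)+\tilde O(n^{-1/2}).$$
On $\mathcal C$, this gives
$$\Psi=\sum X_i-\sqrt n\,\xi+A_L+\tilde O(n^{-1/2}),\tag{B.4}$$
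where the remainder does not involve the inner observations.

Regress the centered inner Hessians on the gradients, writing them as $\mathcal BX_i+W_i$ with $W_i$ uncorrelated with $X_i$. The linear map $\mathcal B$ is $\tilde O(1)$. Define $W=\Omega^{1/2}\omega$ as in Lemma A.4, in the space of symmetric matrices, and set
$$R_0=Q_s(\beta,u)+n^{-1/2}\mathcal B\xi,\qquad R=R_0+W/n .$$
If $\mathcal C$ holds and $\|\Psi\|\le1/n$, then (B.4) implies $H/n=R+\tilde O(1/n)$ w.o.p. Also $R-\gamma\Sigma_\nu=D+\tilde O(n^{-1/2})$ for $\omega=\tilde O(1)$, so Lemma A.1 applies.

*Step 3: a sufficient condition for goodness.* We claim that for a suitable $\delta=\tilde O(1/n)$, apart from an event of negligible probability, $\beta$ is good on
$$\{\|\Psi\|\le1/n\}\cap\mathcal C\cap\mathcal E_L(R,\delta).$$
Condition (a) is Lemma A.3. The Hessian bound in (b) follows from Lemma A.2 and the bound on the third derivatives.

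For the rest of (b), let $\tilde\beta=\beta+v/n$ with $\|v\|\le r$. If $\mathcal I$ arises from a nonempty exchange $\tau$ of marginal observations, Taylor's formula and (B.3) give
$$n\Big\{\sum_{\mathcal I}s_i(\tilde\beta)-S_n(\beta)\Big\}=\tfrac12v^\top Rv+a(\tau)^\top v+b(\tau)+\tilde O(1/n)\ge\delta-\tilde O(1/n).$$
This is positive for a suitable $\delta$. For the empty exchange, the left side is at least $-\tilde O(1/n)$.

If $L$ is large enough, then w.o.p. both $n(s_{[h]}-s_{[h-L+1]})$ and $n(s_{[h+L]}-s_{[h+1]})$ exceed $2Kr+1$. Exchanging any pair that includes a nonmarginal observation then adds at least $1$ to the left side. Every exchange splits into such pairs and a marginal exchange. This proves the claim.

*Step 4: evaluation.* Integrate first over the inner observations, using (B.4). By Lemma A.4(i) and Lemma A.1(i), we may then drop $\mathcal C$, the remainder in (B.4), and the margin $\delta$, each at a cost of $\tilde O(1/n)$. Up to a term whose mean over $w$ is negligible,
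$$E\{j(t)\mid w\}\ge E\int q(\xi-n^{-1/2}A_L,\omega)\det R\;I\{\mathcal E_L(R,0)\}\,d\omega-\tilde O(1/n).$$
The expectation on the right is over $(b_j,a_j)$, and $\omega$ ranges over a ball of radius $\tilde O(1)$. Expand
$$q(\xi-n^{-1/2}A_L,\omega)=q(\xi,\omega)-n^{-1/2}A_L^\top\nabla_\xi q(\xi,\omega)+\tilde O(1/n).$$

By Lemma A.1(ii), the first term contributes $\int q(\xi,\omega)\det(R-\gamma\Sigma_\nu)\,d\omega$. Expand the determinant in $W/n=\tilde O(n^{-1/2})$. By Lemma A.4(iv), this contribution is
$$q(\xi)\det\{D(\beta,u)+n^{-1/2}\mathcal B\xi\}+\tilde O(1/n).$$

For the second term, apply Lemma A.1(iii) and replace $R-\gamma\Sigma_\nu$ by $D$. Then use
$$-\int\nabla_\xi q(\xi,\omega)\,d\omega=\phi_{V_s}(\xi_0)\,\eta+\tilde O(n^{-1/2}).$$
This term contributes
$$-n^{-1/2}\phi_{V_s}(\xi_0)\det D\cdot\frac g2\operatorname{tr}\{D^{-1}\Theta_{\nu_{\beta^0,c^0}}(\eta)\}+\tilde O(1/n).$$

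It remains to insert Lemma A.4(iii) and the expansions
$$\xi=\xi_0-\tfrac12n^{-1/2}\ddot\mu+\tilde O(1/n),\qquad\Sigma=V_s+n^{-1/2}\dot V_s+\tilde O(1/n),$$
$$D(\beta,u)=D+n^{-1/2}\dot D+\tilde O(1/n),\qquad\mathcal B\xi=E\{s''\,\eta^\top s'\,I(s\le c^0)\}+\tilde O(n^{-1/2}).$$
After multiplication by (B.2), the terms of order $n^{-1/2}$ add up to $\pi(t,w)$ times the density of $(T^\circ,w^\circ)$. Integrating over $w$ gives
$$Ej(t)\ge\varphi_n(t)-\tilde O(1/n),\qquad\varphi_n=\phi_V(1+n^{-1/2}\Pi).\tag{B.5}$$

*Step 5: conclusion.* By (B.1) and (B.5), for every Borel set $A$,
$$P\{\operatorname{dist}(T_n,A)\le1/n\}\ge\int_A\varphi_n-\tilde O(1/n).$$
Apply this to a convex set and to its complement, each with the closed $1/n$-neighborhood of the boundary removed. Within a ball of radius $\tilde O(1)$, that neighborhood has volume $\tilde O(1/n)$. Since $\Pi$ is odd, $\int\varphi_n=1$. The two lower bounds therefore give the two-sided bound. ∎

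*Proof of Theorem 3.2:* Let $f=\tilde O(1)$ be any centered function, $Z=n^{-1/2}\sum f(z_i)$, and $x=\tilde O(1)$. We first prove
$$P(e^\top T_n<x+n^{-1/2}Z)\ge\int_{e^\top t\le x}\varphi_n+n^{-1/2}\phi_{\sigma^2}(x)\frac{x\,E(f\,e^\top\mathrm{IF})}{\sigma^2}-\tilde O(1/n).\tag{B.6}$$
Put $y=\sqrt n(e^\top t-x)$. By (B.1), the probability is at least
$$\int E\{j(t)I(Z>y+n^{-1/2})\}\,dt .$$
Let $y_0$ be a large power of $\ell$. For $y<-y_0$, the indicator equals one w.o.p., and (B.5) applies. The layer $|y|\le y_0$ has width $\tilde O(n^{-1/2})$ in $t$, so a first-order calculation suffices there.

Condition on $w$ as in Step 2. Given the marginal observations, those of rank above $h+L$ are i.i.d. W.o.p., their law is within total variation $\tilde O(1/n)$ of the law of $z$ given $U>u_0$. Couple them with a sample from the latter law that is independent of the inner and marginal observations. This changes $\tilde O(1)$ observations w.o.p.

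Regress the inner values of $f$ on the $X_i$. Apply Lemma A.4 with $W_i$ now denoting these residuals and the centered values of $f$ in the coupled outer sample. By (B.4), on $\mathcal C\cap\{\|\Psi\|\le1/n\}$ and w.o.p.,
$$Z=\bar f(t,w)+n^{-1/2}W+\tilde O(n^{-1/2}),$$
$$\bar f(t,w)=E\{f\,\eta^\top s'\,I(s\le c^0)\}-\frac{w\,E\{fI(s\le c^0)\}}{\lambda(1-\lambda)} .$$
No smoothness of $f$ is needed here. All truncated moments involving $f$ are $\tilde O(1)$-Lipschitz in $(\beta,u)$, because $f$ and $g_\beta$ are bounded.

Repeat Steps 3 and 4 with $R=Q_s$ and $\delta=\tilde O(n^{-1/2})$. With $\Delta=\sqrt n(\bar f-y)$, this gives
$$\begin{aligned}E\{j(t)I(Z>y+n^{-1/2})\mid w\}\ge{}&\det D\cdot\phi_{V_s}(\xi_0)\,\Phi\Big(\frac{\Delta-\ell^C}{\sqrt\Omega}\Big)-\tilde O(n^{-1/2})\\&-\tilde O(\Omega^{-1/2})\,I(|\Delta|\le\ell^{C'}\sqrt\Omega).\end{aligned}$$
When the last indicator is one, we have used Lemma A.4(ii). Otherwise, the event concerning $W$ or its complement holds w.o.p., and Lemma A.4(iii) suffices.

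Fix $w$ and the component of $t$ orthogonal to $e$. Across the layer, $\beta$ changes by $\tilde O(1/n)$, so $\sqrt n\,\bar f$ and $\Omega$ change by $\tilde O(1)$. Also $1\le\Omega=\tilde O(n)$. After enlarging $C$ and $C'$, we may therefore fix $\bar f$, $\Omega$, and $\xi_0$ at their values for $y=0$.

The error terms integrate over $y$ to $\tilde O(n^{-1/2})$. For large enough $y_0$,
$$\int_{-y_0}^{y_0}\Big\{\Phi\Big(\frac{\Delta-\ell^C}{\sqrt\Omega}\Big)-I(y\le0)\Big\}\,dy=\bar f+\tilde O(n^{-1/2}).$$
So the layer adds $n^{-1/2}\phi_{\sigma^2}(x)E\{\bar f(T^\circ,w^\circ)\mid e^\top T^\circ=x\}-\tilde O(1/n)$ to the integral of $\varphi_n$ over the half-space. Since $\operatorname{Cov}\{\bar f(T^\circ,w^\circ),T^\circ\}=E(f\,\mathrm{IF})$, this proves (B.6).

Apply (B.6) also to $(-e,-x,-f)$. The two right sides sum to $1-\tilde O(1/n)$. Hence (B.6) is an equality up to $\tilde O(1/n)$, with either a strict or a weak inequality in the event.

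Finally, let $|x|\le\ell$ and take $f$ from Assumption S. Outside an event of probability $K/n$, the event $t_n\le x$ lies between the two events
$$(e-n^{-1/2}x\sigma\vartheta)^\top T_n\le x\sigma+n^{-1/2}x\sigma Z\pm\tilde O(1/n).$$
Normalize the vector on the left and apply the equality just proved. The polynomial $\Pi$ contributes $-n^{-1/2}\phi_1(x)\{k_1+k_3(x^2-1)/6\}$. The terms in $\vartheta$ and $Z$ contribute $n^{-1/2}\phi_1(x)k_2x^2$. Values $|x|>\ell$ follow by monotonicity. ∎

*Proof of Theorem 3.4:* Let $b=n^{-\delta}$ for a small $\delta>0$. Let $\mathcal K$ be a smooth function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, whose derivative has vanishing moments of orders $1,\dots,\lceil1/\delta\rceil$. Define
$$\hat M_\psi(\beta,c)=\frac1n\sum_i\psi(z_i;\beta)\,\mathcal K\Big(\frac{c-s_i(\beta)}b\Big).$$
Its mean is $\int M_\psi(\beta,c-bv)\mathcal K'(v)\,dv$. So, on a smaller neighborhood of $\theta^0=(\beta^0,c^0)$, each derivative has bias $O(1/n)$. By Hoeffding's inequality on a net, the derivatives of $\hat M_\psi-M_\psi$ up to order four are uniformly $O(n^{-1/2+C\delta})$ there w.o.p. Here and below, $C$ does not depend on $\delta$.

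Let $\hat c$ be the root of $\hat M_1(\hat\beta,c)=\lambda$ nearest to $s_{[h]}(\hat\beta)$, and let $\hat\theta=(\hat\beta,\hat c)$. By Theorem 3.1 and $g\ge1/K$, except with probability $\tilde O(1/n)$, this root exists and
$$\hat c-c^0=-g^{-1}\{\hat M_1(\theta^0)-\lambda+\partial_\beta M_1(\theta^0)^\top(\hat\beta-\beta^0)\}+O(n^{-1+C\delta}).$$
Where an estimate below is undefined, set it to one.

The quantities $\sigma,k_1,k_3,V,D,\bar a$ are smooth functions of $\lambda$ and the derivatives of the $M_\psi$ at $\theta^0$ up to order two. Estimate them by inserting the derivatives of the $\hat M_\psi$ at $\hat\theta$. The errors are $O(n^{-1/2+C\delta})$.

A second-order Taylor expansion of $\hat\sigma$ gives Assumption S with $K$ replaced by $n^{C\delta}$. The function $f$ is a centered linear combination of derivatives, at $\theta^0$, of the summands of the $\hat M_\psi$. Its coefficients and $\vartheta$ are smooth functions of the derivatives of the $M_\psi$ up to order three.

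Estimate $f$, $\vartheta$, and $\mathrm{IF}$ by the same substitution, and estimate $E(f\,e^\top\mathrm{IF})$ by the resulting sample covariance. W.o.p., the indicators $I(s\le c)$ at $\hat\theta$ and $\theta^0$ differ for only $O(n^{1/2+C\delta})$ observations. Hence $\hat k_2-k_2=O(n^{-1/2+C\delta})$ as well.

Except with probability $\tilde O(1/n)$, the estimated critical value is thus within $O(n^{-1+C\delta})$ of $x_\alpha+n^{-1/2}k(x_\alpha)$. Theorem 3.2 gives coverage $\alpha+O(n^{-1+C\delta})$. Choose $\delta<\varepsilon/C$. ∎
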